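\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{From One Swap to Every Orbit:\\
A Short Proof of the AMM Orbit Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trading orbits of an automated market maker are the classes of reserve states that swaps connect. Assmann and Degenbaev proved that, for a two-asset pool satisfying \emph{validity invariance}, \emph{Pareto efficiency} and \emph{unit invariance}, these orbits are the level sets of $x^wy^{1-w}$ for some $w\in(0,1)$.

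We give a short, self-contained proof under the same hypotheses. One swap determines $w$, one inequality shows that every swap conserves $x^wy^{1-w}$, and one more swap joins any two states of equal value. No classification of subgroups or theorem on functional equations is needed. We also shorten the extension to $n$-asset pools whose two-token restrictions satisfy the three axioms.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An automated market maker (AMM) holds reserves of tokens and quotes each trade as a function of those reserves. Many pools are built to conserve a chosen quantity, such as the product of the reserves in Uniswap~v2 or their weighted geometric mean in Balancer. Assmann and Degenbaev~\cite{AD} showed that this choice follows from three axioms on the swap rule: swaps neither leave nor enter the set of positive reserves, no state dominates another state of its orbit, and the unit of each token can be changed freely. How much must one learn about the orbits before the conserved quantity appears?

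In this paper we show that a single quote is enough to write the quantity down. Its conservation can then be checked one swap at a time, before anything is known about the shape of an orbit.

\paragraph{Two-asset classification.}
We reprove the main theorem of~\cite{AD} with its hypotheses and conclusion unchanged. Under the three axioms, the orbits of a two-asset pool are the curves
\[
x^wy^{1-w}=\mathrm{const}
\]
for a single $w\in(0,1)$. As in~\cite{AD}, neither continuity nor path independence is assumed.

\paragraph{Multi-asset extension.}
If every two-token restriction of an $n$-asset pool satisfies the axioms, its orbits are the level sets of a weighted product $\prod_i x_i^{w_i}$. This is proved in~\cite{AD} by writing each orbit, in log coordinates, as the graph of a multi-affine polynomial and eliminating the mixed terms. We replace that analysis by the observation that all trades can be routed through any one token.

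\paragraph{Proof method.}
Take the swap that doubles the first reserve at $(1,1)$, and choose $w$ so that this swap conserves $\Phi=x^wy^{1-w}$. By unit invariance, any swap can be repeated at any valid state with the same proportional effect. If some swap changed $\Phi$, repeating it forwards or backwards would make $\Phi$ arbitrarily large. The doubling swap and its reverse would then bring the first reserve back into $(1,2]$ without changing $\Phi$. The resulting state would dominate $(1,1)$.

\paragraph{Related work.}
Several axiomatic treatments of AMMs precede~\cite{AD}. Schlegel, Kwa\'snicki and Mamageishvili~\cite{SKM} start from a continuous increasing trading function and, for more than two assets, characterize the constant-elasticity family by independence and scale invariance. Frongillo, Papireddygari and Waggoner~\cite{FPW} obtain a potential function from axioms on trades, and Lee~\cite{Lee} relates increasing invariants to the absence of arbitrage.

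The closest work is~\cite{AD} itself, to which the model and the classification results are due. Its proof, the only one we know of in the literature, occupies statements A.1--A.16 there. It shows that the log-orbit of $(1,1)$ is a subgroup of $\mathbb R^2$, that all log-orbits are its cosets, and that it is the graph of a decreasing function with full domain. A case analysis on pairs of vectors (Lemma~A.13) then shows that this subgroup is a line. One could replace that lemma by the classical theorem that monotone solutions of Cauchy's equation are linear. That route still has to construct the function, prove it additive and monotone, pass to the other orbits, and include a proof of the classical theorem. Our argument constructs no such function.

Its ingredients are old. Integer combinations of two moves are played against Pareto efficiency already in \cite[Lemma~A.13]{AD}. Fitting a candidate at one point, reducing to one period and bounding all multiples is a textbook way to prove Darboux's theorem that an additive function bounded on an interval is linear; see~\cite{Darboux,Aczel} for that theorem. Our contribution is to apply this device directly to the swaps, which makes the structural theory of the orbits unnecessary. No cited result is used in our proofs.

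\paragraph{Contributions.}
The paper does two things:
\begin{enumerate}[nosep]
\item Prove the two-asset classification directly from the three axioms, with no auxiliary lemmas.
\item Deduce the multi-asset classification from the pairwise axioms by a routing argument.
\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:model} recalls the model and states the theorem. Section~\ref{sec:derivation} proves it in full and states the multi-asset extension, whose proof is in Appendix~\ref{app:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

\subsection{Definitions}

We work in the fee-free model of \cite[Section~2]{AD}.

\begin{definition}[State]
A \emph{state} $s=(x,y)\in\mathbb R^2$ lists the two reserves of the pool. It is \emph{valid} if it belongs to $\cS:=(0,\infty)^2$.
\end{definition}

Valid states are multiplied, divided and raised to integer powers coordinatewise. We write $\one:=(1,1)$.

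\begin{definition}[Swap primitives]
A two-asset AMM is a pair of maps $X,Y:\mathbb R^2\times[0,\infty)\to\mathbb R^2$ such that $X((x,y),\delta)$ has first coordinate $x+\delta$ and $Y((x,y),\delta)$ has second coordinate $y+\delta$.
\end{definition}

Here $\delta$ is the trader's deposit, and the other coordinate is what remains after the payout.

\begin{definition}[Adjacency and orbits]
States $s$ and $t$ are \emph{adjacent}, written $s\leftrightarrow t$, if one is the image of the other under $X(\cdot,\delta)$ or $Y(\cdot,\delta)$ for some $\delta\ge0$. A \emph{chain} is a finite sequence of states in which consecutive terms are adjacent. The equivalence relation $s\sim t$ means that a chain leads from $s$ to $t$. The \emph{trading orbit} of $s\in\cS$ is $[s]:=\{t\in\cS:t\sim s\}$.
\end{definition}

\subsection{Assumptions}

The first axiom separates valid states from invalid ones.

\begin{assumption}[Validity invariance]\label{ass:validity}
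For all $s\in\mathbb R^2$ and $\delta\ge0$, each of $X(s,\delta)$ and $Y(s,\delta)$ is valid if and only if $s$ is valid.
\end{assumption}

The second forbids a gain in one reserve without a loss in the other.

\begin{assumption}[Pareto efficiency]\label{ass:pareto}
If $s,t\in\cS$ satisfy $s\sim t$ and $t\ge s$ in both coordinates, then $t=s$.
\end{assumption}

The third says that a change of units turns a swap into a swap.

\begin{assumption}[Unit invariance]\label{ass:unit}
For all $s\in\cS$, $r=(a,b)\in\cS$ and $\delta\ge0$,
\[
X(rs,a\delta)=r\,X(s,\delta),\qquad Y(rs,b\delta)=r\,Y(s,\delta).
\]
\end{assumption}

\begin{theorem}[Orbit classification {\cite[Theorem~2.9]{AD}}]\label{thm:main}
If a two-asset AMM satisfies Assumptions~\ref{ass:validity}--\ref{ass:unit}, then for some $w\in(0,1)$ its trading orbits are exactly the level sets in $\cS$ of
\[
\Phi(x,y):=x^wy^{1-w}.
\]
\end{theorem}
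\noindent\textit{Proved in Section~\ref{sec:proof}.}

\begin{corollary}[Constant product {\cite[Corollary~2.11]{AD}}]\label{cor:cp}
If, in addition, exchanging the two coordinates preserves $\sim$ on $\cS$, then $w=\frac12$ and the orbits are the level sets of $xy$.
\end{corollary}
\noindent\textit{Proved in Section~\ref{sec:cp}.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the Invariant}\label{sec:derivation}

Figure~\ref{fig:chain} shows on an example why two swaps cannot call for different weights. The four steps below it are the complete proof.

\begin{figure}[H]
\centering
\begin{tikzpicture}[x=1.9cm,y=1.9cm,>=stealth,font=\small]
  \fill[red!10] (1,1) rectangle (5.4,2.05);
  \node[red!60!black] at (4,1.75) {excluded by Pareto efficiency};
  \draw[->] (0,0) -- (5.6,0) node[right] {$x$};
  \draw[->] (0,0) -- (0,2.15) node[above] {$y$};
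  \draw[gray,dotted] (1,0) node[below,black] {$1$} -- (1,2.05);
  \draw[gray,dotted] (2,0) node[below,black] {$2$} -- (2,2.05);
  \draw[->,blue,thick] (1,1) -- (1.5,0.8);
  \draw[->,blue,thick] (1.5,0.8) -- (2.25,0.64);
  \draw[->,blue,thick] (2.25,0.64) -- (3.375,0.512);
  \draw[->,blue,thick] (3.375,0.512) -- (5.0625,0.4096);
  \draw[->,thick,dashed] (5.0625,0.4096) -- (2.5313,0.8192);
  \draw[->,thick,dashed] (2.5313,0.8192) -- (1.2656,1.6384);
  \fill (1,1) circle (1.5pt) node[left] {$\one$};
  \node[blue,below] at (1.5,0.78) {$g$};
  \node[blue,right] at (5.0625,0.4096) {$g^4$};
  \fill (1.2656,1.6384) circle (1.5pt) node[above right] {$g^4p^{-2}$};
\end{tikzpicture}
\caption{Suppose that one swap multiplies the reserves by $p=(2,\frac12)$, which conserves $xy$, and another by $g=(\frac32,\frac45)$, which does not. Four copies of $g$ (solid) and two reversed copies of $p$ (dashed) lead from $\one$ to a state that dominates it.}
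\label{fig:chain}
\end{figure}

\subsection{Proof of the main theorem}\label{sec:proof}

By validity invariance, a chain that starts in $\cS$ stays in $\cS$, so all states below are valid.

\medskip\noindent
\textbf{Step (a): Repeat a swap.}
Let $s\leftrightarrow t$ and $g=t/s$. Unit invariance with $r=z/s$ gives $z\leftrightarrow zg$ for every $z\in\cS$. Hence consecutive terms of $\dots,zg^{-1},z,zg,\dots$ are adjacent, and
\begin{equation}\label{eq:repeat}
z\sim zg^k\qquad(z\in\cS,\ k\in\mathbb Z).
\end{equation}

\medskip\noindent
\textbf{Step (b): Read off the weight.}
Write $p:=X(\one,1)=(2,q)$. Since $p\sim\one$, Pareto efficiency gives $q<1$. Thus
\[
w:=\frac{\log(1/q)}{\log(2/q)}\in(0,1),\qquad\text{and}\qquad \Phi(p)=q\,(2/q)^w=1.
\]

\medskip\noindent
\textbf{Step (c): Every swap conserves $\Phi$.}
Let $s\leftrightarrow t$ and $g=t/s$. Given $k\in\mathbb Z$, choose $m\in\mathbb Z$ so that $(x,y):=g^kp^m$ has $1<x\le2$. This is possible because each factor $p$ doubles $x$. Applying~\eqref{eq:repeat} to $s\leftrightarrow t$ and then to $\one\leftrightarrow p$ gives $\one\sim g^k\sim(x,y)$, so $y<1$ by Pareto efficiency. As $\Phi$ is multiplicative and $\Phi(p)=1$,
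\begin{equation}\label{eq:bound}
\Phi(g)^k=x^wy^{1-w}<2 .
\end{equation}
This holds for all integers $k$, positive and negative, so $\Phi(g)=1$. That is, $\Phi(s)=\Phi(t)$, and $\Phi$ is constant along every chain.

\medskip\noindent
\textbf{Step (d): States of equal value are one swap apart.}
Let $s=(x,y)$ and $t=(x',y')$ satisfy $\Phi(s)=\Phi(t)$, say with $x\le x'$. The state $X(s,x'-x)$ has the same first coordinate as $t$ and, by Step~(c), the same value of $\Phi$. Since $\Phi$ is strictly increasing in the second coordinate, this state is $t$. Hence $s\sim t$. \qed

\subsection{Role of the Axioms}

Validity invariance makes ratios of states meaningful. Unit invariance is used once, in Step~(a). Pareto efficiency is used only at the state $\one$, in the form that $(x,y)\sim\one$ and $x>1$ imply $y<1$. The availability of deposits of every size is needed only in Step~(d). Since Step~(c) looks only at the ratio $t/s$, it treats $X$-swaps, $Y$-swaps and their reverses together, including those with zero deposit.

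\subsection{The Symmetric Case}\label{sec:cp}

\begin{proof}[Proof of Corollary~\ref{cor:cp}]
Symmetry turns $(2,q)\sim\one$ into $(q,2)\sim\one$. Therefore
\[
1=\frac{\Phi(2,q)}{\Phi(q,2)}=(2/q)^{2w-1},
\]
and $2/q>1$ gives $w=\frac12$.
\end{proof}

\subsection{Extension to Multiple Assets}

For $n\ge2$ tokens, states lie in $\mathbb R^n$, and we put $\cS:=(0,\infty)^n$ and $\one:=(1,\dots,1)$. For $i\ne j$ and $\delta\ge0$, the swap $X_{ij}(\cdot,\delta)$ adds $\delta$ to reserve $i$, may alter reserve $j$, and fixes the rest. Chains and the relation $\sim$ now use all of these swaps.

\begin{definition}[Two-token restriction]
For $s\in\cS$ and $i\ne j$, the \emph{slice} $\Pi_{ij}(s)$ consists of the states that agree with $s$ outside coordinates $i$ and $j$. The \emph{two-token restriction} to this slice is the two-asset AMM with swaps $X_{ij}$ and $X_{ji}$. Validity invariance and unit invariance of the restriction refer to these two maps in the coordinates $(x_i,x_j)$. Its Pareto efficiency refers to the global relation $\sim$ on the valid states of the slice, following \cite[Definition~3.5]{AD}.
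\end{definition}

Nothing is assumed about rescaling a frozen reserve, so the weight of a restriction could a priori depend on the slice.

\begin{theorem}[Multi-asset classification; cf.\ {\cite[Theorem~3.6]{AD}}]\label{thm:multi}
Suppose that all two-token restrictions of an $n$-asset AMM satisfy validity invariance. Then they all satisfy Pareto efficiency and unit invariance if and only if the trading orbits are exactly the level sets in $\cS$ of
\[
\Phi(x_1,\dots,x_n)=\prod_{i=1}^n x_i^{w_i}
\]
for some positive weights $w_i$ with sum $1$.
\end{theorem}

\begin{corollary}[Equal weights {\cite[Corollary~3.7]{AD}}]\label{cor:multi}
If all two-token restrictions satisfy the three axioms and every permutation of the coordinates preserves $\sim$ on $\cS$, then $w_i=1/n$ for all $i$.
\end{corollary}
\noindent\textit{Both are proved in Appendix~\ref{app:proofs}.}

\medskip
The implication from the axioms to the invariant is exactly that of~\cite{AD}. For the converse we assume validity invariance, whereas \cite{AD} lists it among the conclusions. Remark~\ref{rem:validity} shows that it cannot be recovered from the orbits alone.

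%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under the three axioms of Assmann and Degenbaev, the single quote $X(\one,1)$ determines a two-asset pool on all valid states. The reason is inequality~\eqref{eq:bound}: a swap that disagreed with this quote could be compounded until it violated Pareto efficiency. The proofs given here have not been machine-checked. It would be natural to see how far they shorten the Lean development that accompanies~\cite{AD}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Full Proofs for Multiple Assets}\label{app:proofs}

\subsection{The classification and its symmetric case}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Every swap into or out of a valid state takes place in a slice through that state. Chains that start in $\cS$ therefore stay in $\cS$.

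\medskip\noindent
\textbf{From the axioms to the invariant.}
Theorem~\ref{thm:main} applies in each slice, since the relation generated by the two swaps of the slice is contained in $\sim$ and so inherits Pareto efficiency. Moreover,
\begin{equation}\label{eq:onecoord}
\text{equivalent valid states that differ in at most one coordinate are equal,}
\end{equation}
because such states are comparable and lie in a common slice.

Fix a token $j$, and let $s\sim t$ be valid. Starting from $s$, take each $i\ne j$ in turn and use swaps between $i$ and $j$ to bring reserve $i$ to its value in $t$. This is possible by Theorem~\ref{thm:main}, as $x_i$ takes every positive value on each level set in the slice. By~\eqref{eq:onecoord}, the chain so obtained ends at $t$. All its swaps involve token $j$, so by unit invariance it remains a chain when reserve $j$ is rescaled. Thus rescaling any one reserve preserves $\sim$. Doing so for each reserve in turn gives
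\begin{equation}\label{eq:global}
s\sim t\ \Longrightarrow\ rs\sim rt\qquad(r,s,t\in\cS).
\end{equation}

For $i<n$, Theorem~\ref{thm:main} in $\Pi_{in}(\one)$ provides $c_i>0$ such that, for all $a>0$, dividing reserve $i$ by $a$ and multiplying reserve $n$ by $a^{c_i}$ takes $\one$ to an equivalent state. By~\eqref{eq:global}, the same operation takes every valid state to an equivalent state. Choosing $a=x_i$ for $i=1,\dots,n-1$, and putting $c_n:=1$, we get
\[
(x_1,\dots,x_n)\sim\Bigl(1,\dots,1,\ \prod_{i=1}^n x_i^{c_i}\Bigr).
\]
By~\eqref{eq:onecoord}, two valid states are therefore equivalent exactly when they have the same value of $\prod_i x_i^{c_i}$. Take $w_i:=c_i/(c_1+\dots+c_n)$.

\medskip\noindent
\textbf{From the invariant to the axioms.}
Pareto efficiency holds because $\Phi$ is strictly increasing in every coordinate. For valid $s=(x_1,\dots,x_n)$, the state $X_{ij}(s,\delta)$ is valid and has the same value of $\Phi$ as $s$. Its coordinates $i$ and $j$ must then be
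\[
x_i+\delta\qquad\text{and}\qquad x_j\Bigl(\frac{x_i}{x_i+\delta}\Bigr)^{w_i/w_j}.
\]
Replacing $(x_i,x_j,\delta)$ by $(ax_i,bx_j,a\delta)$ multiplies these by $a$ and $b$ respectively, which is unit invariance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Fix $i\ne j$ and put $q:=2^{-w_i/w_j}<1$. The state with $x_i=2$, $x_j=q$ and all other reserves equal to $1$ lies in $[\one]$. By symmetry, so does the state with these two entries exchanged. Dividing their values of $\Phi$ gives $(2/q)^{w_i-w_j}=1$, so $w_i=w_j$.
\end{proof}

\subsection{Validity in the converse direction}

\begin{remark}\label{rem:validity}
The orbits in $\cS$ do not determine whether validity invariance holds, even for two assets. Use the constant-product swaps on $\cS$. At invalid states put
\[
X((x,y),\delta)=(x+\delta,-1),\qquad Y((x,y),\delta)=(-1,y+\delta),
\]
with the single exception $X((0,0),1)=\one$. This exception violates Assumption~\ref{ass:validity}. However, a chain can leave or enter $\cS$ only at $\one$, so the trading orbits are still the level sets of $xy$. The converse statements in \cite[Remark~2.10 and Theorem~3.6]{AD} should therefore be read with validity invariance as a standing hypothesis. Theorem~\ref{thm:main} is unaffected.
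\end{remark}

\end{document}
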